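# Exact minimax rates and adaptation for classification with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax excess risk in the anova framework for classification with missing data of Sell, Berrett and Cannings (2024). Our result removes the logarithmic gap in their theorem and both of its restrictions on the exponents, and it extends to every order of smoothness. The rate changes form at a critical tail exponent, where a logarithmic factor is necessary. We also construct a classifier whose only input is the training data. It needs neither complete cases nor a lower bound on the size of the nonzero interactions. Under a positivity condition on the missingness, and for a range of exponents containing the one previously studied, it attains the exact minimax rate once each relevant interaction has polylogarithmically many available cases. Lower bounds show that, in general, neither the positivity condition nor the sample size condition can be dropped.

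## 1. Introduction

When a training set is assembled from several sources, different records typically contain different features, and there may be no record that contains them all. Whether one can still learn to classify a fully observed test point depends on how the features interact.

Sell, Berrett and Cannings (2024) made this precise. They decompose the regression function as $\eta=1/2+\sum_{\omega\in\{0,1\}^d}f_\omega$, where $f_\omega$ depends only on the $d_\omega$ features selected by $\omega$. They suppose that $f_\omega$ vanishes unless $\omega$ lies below a member of an antichain $\Omega_\star$. Let $n_\omega$ be the number of records in which the features in $\omega$ are all observed. Given smoothness exponents $\beta_\omega$, tail exponents $\gamma_\omega$ and a margin exponent $\alpha$, their Theorem 1 identifies the minimax excess risk as

$$
\max_{\omega\in\Omega_\star} n_\omega^{-\frac{\beta_\omega\gamma_\omega(1+\alpha)}{\gamma_\omega(2\beta_\omega+d_\omega)+\alpha\beta_\omega}},\tag{1}
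$$

up to a factor $\log^{(1+\alpha)/2}(\min_{\omega\in\Omega_\star} n_\omega)$, provided that

$$
\beta_\omega\le 1,\qquad \min_{\omega\in\Omega_\star}\gamma_\omega>\max_{\omega\in\Omega_\star}\beta_\omega/d_\omega,\qquad \max_{\omega\in\Omega_\star}\alpha\beta_\omega\le\min_{\omega\in\Omega_\star}d_\omega.\tag{2}
$$

Their HAM classifier attains the same upper bound without knowing $\Omega_\star$. However, it takes all of the exponents as inputs, and its guarantee requires the maximal interactions to be bounded away from zero in mean square.

Our first contribution, Theorem 1, gives the exact order of the minimax risk with none of the restrictions in (2). The term in (1) is correct, with no logarithmic factor, when $\gamma_\omega>\beta_\omega/(2\beta_\omega+d_\omega)$. Below this threshold it must be replaced by $n_\omega^{-\gamma_\omega}$, and at the threshold by $n_\omega^{-\gamma_\omega}\log n_\omega$. For smoothness at most one, our class is exactly that of Sell et al. For higher smoothness, the tail condition uses a higher-order version of their lower density.

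Our second contribution concerns adaptation. The usual way to avoid a logarithmic loss is to compare candidate classifiers by their empirical risks (e.g. Lecué, 2007), but these cannot be computed without complete cases. We instead aggregate and threshold regression estimates one pattern at a time, in a way that controls a whole family of losses. Theorem 2 shows that, under a positivity condition, the resulting classifier adapts to $\Omega_\star$ and to all of the exponents at once. Proposition 3 gives corresponding limits on adaptation. The proofs are in Section 4.

For fully observed data, rates under margin conditions were obtained by Audibert and Tsybakov (2007), and tail conditions were studied by Gadat, Klein and Marteau (2016). The complete-data results closest to Theorem 1 are those of Zhao and Lai (2021) and Reeve, Cannings and Samworth (2021). Under a known second-order smoothness condition, Zhao and Lai found the change of exponent described above; at the threshold, their upper bound has a logarithmic factor and their lower bound does not. Reeve et al. work with lower densities, above the threshold and with $\beta\le1$, and obtain rates up to logarithmic factors. Recent work on prediction with missing features, in other models, includes Ma, Wang and Samworth (2025) and Ray Choudhury et al. (2026).

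Several of our tools have earlier sources. Choosing regression weights by minimising a bias–variance bound goes back to Sacks and Ylvisaker (1978). Our aggregation step is an instance of defensive forecasting (Vovk, Takemura and Shafer, 2005), and its aim of serving many losses at once is shared with Gopalan et al. (2022). Our thresholding step is related to the Scheffé tests of Devroye and Lugosi (2001).

We close this section with notation. Let $[m]:=\{1,\dots,m\}$ and $\log_+x:=\log(x\vee e)$, and write $\mathbf 0_d$ and $\mathbf 1_d$ for the vectors of zeros and ones. The coordinatewise order on $\{0,1\}^d$ is $\preceq$, and $\prec$ is its strict version. The subvector of $x$ selected by $\omega$ is $x^\omega\in\mathbb R^{d_\omega}$, and functions of $x^\omega$ are also regarded as functions of $x$. We write $B_r(x)$ for the open Euclidean ball, $\Pi_b$ for the polynomials of degree strictly less than $b$, and $\mathrm{clip}$ for the projection onto $[0,1]$. A number is *dyadic* if it belongs to $\{1,1/2,1/4,\dots\}$. Constants, including those implied by $\lesssim$, may depend on $d$ and the parameters of the class, but never on $n$ or the observed patterns.

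## 2. Statistical setting and minimax results

Let $(X,Y,O)\sim Q$ take values in $\mathbb R^d\times\{0,1\}\times\{0,1\}^d$. From $n$ independent copies we observe $(X_i^{O_i},Y_i,O_i)$, $i\in[n]$. Write $\mu$, $\mu_\omega$ and $\mu_{\omega|o}$ for the distributions of $X$, of $X^\omega$, and of $X^\omega$ given $O=o$. Put $\eta_\omega(x):=\mathbb P(Y=1\mid X^\omega=x^\omega)$ and $\eta:=\eta_{\mathbf 1_d}$.

Fix $\mathcal O\subseteq\{0,1\}^d$ and $o_1,\dots,o_n\in\mathcal O$, and let $n_\omega:=|\{i:\omega\preceq o_i\}|$. All statements about the training data are conditional on $O_i=o_i$ for $i\in[n]$. With this convention, the excess risk of a classifier $\hat C$ is

$$
\mathcal R_Q(\hat C):=\mathbb E_Q\int|2\eta-1|\,\mathbb 1\bigl\{\hat C\ne\mathbb 1_{\{\eta\ge1/2\}}\bigr\}\,d\mu .
$$

The anova components are determined by the relations $\eta_\omega=1/2+\sum_{\omega'\preceq\omega}f_{\omega'}$ on $\mathrm{supp}(\mu)$. By Möbius inversion, for $\omega\neq\mathbf 0_d$,

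$$
f_\omega=\eta_\omega-\sum_{\omega'\prec\omega}(-1)^{d_\omega-d_{\omega'}+1}\eta_{\omega'}.\tag{3}
$$

Let $\Omega_\star$ be a nonempty antichain of nonzero patterns, and let $\bar\Omega_\star$ be the set of $\omega'$ with $\omega'\preceq\omega$ for some $\omega\in\Omega_\star$. Our first definition collects three conditions of Sell et al., which we leave unchanged.

**Definition 1.** For $c_{\rm E},\alpha\ge0$ and $C_{\rm M}\ge1$, we require the following.

(a) For every $o\in\mathcal O$ and $\omega\preceq o$, we have $\mathbb P(O=o)>0$ and $\mathbb P(Y=1\mid X^\omega,O=o)=\eta_\omega(X)$.

(b) We have $f_\omega\equiv0$ for $\omega\notin\bar\Omega_\star$, and $\mathbb E\{f_\omega^2(X)\mid O=o\}\ge c_{\rm E}$ whenever $\omega\in\Omega_\star$ and $\omega\preceq o\in\mathcal O$.

(c) For all $t>0$, we have $\mu(|\eta-1/2|<t)\le C_{\rm M}t^\alpha$.

Given $\boldsymbol\beta\in(0,\infty)^d$ and $\boldsymbol\gamma\in[0,\infty)^d$, set $\beta_\omega:=\min\{\beta_j:\omega_j=1\}$ and $\gamma_\omega:=\min\{\gamma_j:\omega_j=1\}$.

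**Definition 2.** For $C_{\rm S}\ge1$, we require that for each $\omega\ne\mathbf 0_d$ and $x\in\mathrm{supp}(\mu)$ there is a $p\in\Pi_{\beta_\omega}$, with $p(0)=0$ and coefficients bounded in absolute value by $C_{\rm S}$, such that

$$
|f_\omega(z)-f_\omega(x)-p(z^\omega-x^\omega)|\le C_{\rm S}\|z^\omega-x^\omega\|^{\beta_\omega}\quad\text{for all }z\in\mathrm{supp}(\mu).
$$

To exploit higher smoothness, we need the training points near $x$ to determine the value at $x$ of a polynomial. Fix $\kappa\in(0,1]$. For a distribution $\nu$ on $\mathbb R^s$, define its *lower density of order $b$* by

$$
\rho_{\nu,b}(x):=\inf_{r\in(0,1)}\ \inf_{p\in\Pi_b:\,p(x)=1}\frac{\nu(\{z\in B_r(x):|p(z)|\ge\kappa\})}{r^s}.
$$

**Definition 3.** For $C_{\rm L}\ge1$, we require that, for all $\omega\ne\mathbf 0_d$ and $\xi>0$,

$$
\mu_\omega\Bigl(\min_{o\in\mathcal O:\,\omega\preceq o}\rho_{\mu_{\omega|o},\beta_\omega}<\xi\Bigr)\le C_{\rm L}\xi^{\gamma_\omega}.
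$$

Write $\mathcal Q(\Omega_\star)$ for the class of distributions satisfying Definitions 1–3. If $\boldsymbol\beta\in(0,1]^d$, then all of the polynomials above are constant, $\kappa$ plays no role, and $\mathcal Q(\Omega_\star)$ is the class $\mathcal Q'_{\rm Miss}$ of Sell et al. In general, Lemma 4 bounds $\rho_{\nu,b}$ below in terms of the Lebesgue density whenever $\kappa\le\kappa_0:=(8d\cdot16^d)^{-\|\boldsymbol\beta\|_\infty}$.

To state the rate, let

$$
\gamma^{\rm c}_\omega:=\frac{\beta_\omega}{2\beta_\omega+d_\omega},\qquad a_\omega:=2+\frac{d_\omega}{\beta_\omega}+\frac{\alpha}{\gamma_\omega},
$$

with $a_\omega:=\infty$ if $\gamma_\omega=0$. Define

$$
R_\omega(m):=\begin{cases}m^{-(1+\alpha)/a_\omega}&\text{if }\gamma_\omega>\gamma^{\rm c}_\omega,\\ m^{-\gamma_\omega}\log_+m&\text{if }\gamma_\omega=\gamma^{\rm c}_\omega,\\ m^{-\gamma_\omega}&\text{if }\gamma_\omega<\gamma^{\rm c}_\omega,\end{cases}
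\qquad R:=\max_{\omega\in\Omega_\star}R_\omega(n_\omega\vee1).
$$

**Theorem 1.** *Fix $d$, $\Omega_\star$, $\alpha\in[0,\infty)$, $\boldsymbol\beta\in(0,\infty)^d$, $\boldsymbol\gamma\in[0,\infty)^d$ and the constants in Definitions 1–3. There exist $c,C>0$, and a $C_0$ depending only on $(d,\alpha,\boldsymbol\beta,\boldsymbol\gamma)$, such that the following hold for all $n$, $\mathcal O$ and $o_1,\dots,o_n\in\mathcal O$.*

*(i) We have*
$$\inf_{\hat C}\sup_{Q\in\mathcal Q(\Omega_\star)}\mathcal R_Q(\hat C)\le CR.$$

*(ii) If $c_{\rm E}\le(8|\Omega_\star|)^{-1}$, $\kappa\le\kappa_0$ and $C_{\rm L},C_{\rm M}\ge C_0$, then*
$$\inf_{\hat C}\sup_{Q\in\mathcal Q(\Omega_\star)}\mathcal R_Q(\hat C)\ge cR.$$
*If also $a_\omega\ge2+\alpha$ for all $\omega\in\Omega_\star$, then this lower bound holds over the subclass in which the data are missing completely at random (MCAR), that is, $O$ is independent of $(X,Y)$.*

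Under (2), every $\omega\in\Omega_\star$ falls in the first case, and $R$ reduces to (1) when these patterns all have available cases. Part (i) therefore shows that the lower bound of Sell et al. is sharp throughout the range of their theorem.

The three cases have a common origin. From $m$ available cases, we estimate $\eta_\omega$ to within $u$ outside a set whose expected mass is at most of order $m^{-\gamma_\omega}u^{-\gamma_\omega/\gamma_\omega^{\rm c}}$. Above the threshold, the integral of this quantity over $u$ is dominated by small errors, and below it by errors of constant size. At the threshold all scales contribute equally.

The gains can be polynomial. Take an additive model with $\alpha=1$ and MCAR data, and write $n_\star:=1\vee\min_{\omega\in\Omega_\star}n_\omega$.

**Example 1.** Suppose that the components are Lipschitz and the features have Cauchy marginals. The proof of (i) uses Definition 3 only for $\omega\in\bar\Omega_\star$, so we may take $\gamma_j=1/2$, and we obtain the rate $n_\star^{-2/5}$. To satisfy (2), one must lower the smoothness below $1/2$, and then (1) is slower than $n_\star^{-1/3}$.

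**Example 2.** Suppose that $X$ is uniform on the unit cube and the components have smoothness $\beta>1$. By Lemma 4, every $\gamma_j$ may be taken arbitrarily large. Our exponent then approaches $2\beta/(2\beta+1)$, whereas under (2) it cannot exceed $2/3$.

When $a_\omega<2+\alpha$, our least favourable distributions give small probability to the nonzero patterns in $\mathcal O$ and put the remaining probability on $\mathbf 0_d$, as Definition 1 permits. In that regime we do not claim that $R$ is the rate for the MCAR subclass.

## 3. The Level-set Anova Missing data Betting classifier

The classifier, which we abbreviate to LAMB, uses three operations. Each acts on a sample $(X_i,Y_i)_{i\in[m]}$ in $\mathbb R^s\times\{0,1\}$. Put $L:=\lceil\log_2(2m)\rceil$.

**Smoothing.** Given $b>0$, call $w\in\mathbb R^m$ *admissible at $x$* if $w_i=0$ whenever $X_i\notin B_1(x)$, and $\sum_iw_ip(X_i)=p(x)$ for all $p\in\Pi_b$. Let $\hat w$ be the admissible vector that minimises

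$$
V_b(w)^2:=\sum_iw_i^2+\Bigl(\sum_i|w_i|\,\|X_i-x\|^b\Bigr)^2,
$$

and set $\hat g_b(x):=\mathrm{clip}(\sum_i\hat w_iY_i)$. If no vector is admissible, set $\hat g_b(x):=1/2$.

**Aggregation.** Let $g_1,\dots,g_M$ be functions with values in $[0,1]$. For $j\in[M]$ and $\tau\in\{2^{-1},\dots,2^{-L}\}$, put $W^0_{j,\tau}:=1$ and $\psi_\tau(y):=\mathrm{sgn}(y)\min\{(|y|-2\tau)_+,\tau\}$. For $i=1,\dots,m$, let $G_i(x)$ be the smallest root $u\in[0,1]$ of

$$
\sum_{j,\tau}W^{i-1}_{j,\tau}\,\psi_\tau(g_j(x)-u)=0,\tag{4}
$$

and update

$$
W^i_{j,\tau}:=W^{i-1}_{j,\tau}\bigl[1+\psi_\tau\bigl(g_j(X_i)-G_i(X_i)\bigr)\{Y_i-G_i(X_i)\}\bigr].
$$

A root exists because the left side of (4) is continuous in $u$, nonnegative at $0$ and nonpositive at $1$. The output is $\bar G:=m^{-1}\sum_iG_i$. One may think of $W_{j,\tau}$ as the wealth of a gambler who backs $g_j$ whenever it differs from the forecast by more than $2\tau$.

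**Thresholding.** Let $g^{(0)},g^{(1)}$ be functions with values in $[0,1]$. For dyadic $\tau\le1/2$ and $\sigma\in\{-1,1\}$, put

$$
S_{\tau,\sigma}:=\{\tau<\sigma(g^{(1)}-g^{(0)})\le2\tau\},\qquad
T_{\tau,\sigma}:=\frac{\sigma\tau}{8}\sum_{i:X_i\in S_{\tau,\sigma}}\Bigl\{Y_i-\frac{g^{(0)}(X_i)+g^{(1)}(X_i)}2\Bigr\}.
$$

The output equals $g^{(1)}$ on those sets $S_{\tau,\sigma}$ for which $T_{\tau,\sigma}>\log n$, and equals $g^{(0)}$ elsewhere. Thus an interaction is kept or discarded separately on each level set of its estimate.

We allocate the data as follows. If $n_\omega>0$, let $o(\omega)$ be the most frequent observed pattern with $\omega\preceq o(\omega)$; it occurs at least $2^{-d}n_\omega$ times. Put $m_\omega:=\lfloor n_\omega/(3\cdot4^d)\rfloor$. By dividing the records of each pattern into $3\cdot2^d$ groups, we obtain subsamples $D_{\omega,1},D_{\omega,2},D_{\omega,3}$ of size $m_\omega$ with pattern $o(\omega)$, disjoint across all indices. In these subsamples we retain only the features in $\omega$. By Definition 1(a), each consists of independent pairs with feature distribution $\mu_{\omega|o(\omega)}$ and regression function $\eta_\omega$. This splitting is chosen for ease of analysis rather than practical efficiency.

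**Algorithm 1 (the LAMB classifier).**

1. Let $\hat\eta_{\mathbf 0_d}$ be the mean label in $D_{\mathbf 0_d,1}$, or $1/2$ if this subsample is empty.
2. For each $\omega\ne\mathbf 0_d$, in order of increasing $d_\omega$:
   - Set $g^{(0)}_\omega:=\mathrm{clip}\bigl(\sum_{\omega'\prec\omega}(-1)^{d_\omega-d_{\omega'}+1}\hat\eta_{\omega'}\bigr)$. If $m_\omega=0$, set $\hat\eta_\omega:=g_\omega^{(0)}$ and move to the next pattern.
   - Smooth $D_{\omega,1}$ to obtain $\hat g_{\omega,b}$ for $b\in\{1/L,2/L,\dots,L\}$, where $L=\lceil\log_2(2m_\omega)\rceil$.
   - Aggregate these estimates using $D_{\omega,2}$ to obtain $g_\omega^{(1)}$.
   - Threshold $(g^{(0)}_\omega,g^{(1)}_\omega)$ using $D_{\omega,3}$ to obtain $\hat\eta_\omega$.
3. Output $\hat C_{\rm LAMB}:=\mathbb 1_{\{\hat\eta_{\mathbf 1_d}\ge1/2\}}$.

The algorithm assesses its estimates under the training distributions, so these need to be comparable to the test distribution.

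**Definition 4.** For $C_{\rm P}\ge1$, let $\mathcal Q_{\rm P}(\Omega_\star)$ consist of those $Q\in\mathcal Q(\Omega_\star)$ for which $C_{\rm P}^{-1}\mu_\omega\le\mu_{\omega|o}\le C_{\rm P}\mu_\omega$ whenever $\omega\preceq o\in\mathcal O$.

This positivity condition holds for all MCAR mechanisms. It also holds whenever $\mathbb P(O=o\mid X)\ge1/C_{\rm P}$ for all $o\in\mathcal O$, which covers the missing not at random Example 3 of Sell et al.

**Theorem 2.** *Fix $C_{\rm P}\ge1$ and any parameters as in Theorem 1, allowing $c_{\rm E}=0$. There exists $C>0$ such that, for all $n$, $\mathcal O$ and $o_1,\dots,o_n\in\mathcal O$,*

$$
\sup_{Q\in\mathcal Q_{\rm P}(\Omega_\star)}\mathcal R_Q(\hat C_{\rm LAMB})\le C\Bigl\{R+\Bigl(\frac{\log_+n}{n_\star}\Bigr)^{\frac{1+\alpha}{2+\alpha}}\Bigr\}.\tag{5}
$$

*In particular, the left side is at most $2CR$ if, for every $\omega\in\Omega_\star$,*

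$$
a_\omega>2+\alpha\qquad\text{and}\qquad n_\omega^{1-(2+\alpha)/a_\omega}\ge\log_+n.\tag{6}
$$

The first condition in (6) holds if $\alpha\beta_\omega\le d_\omega$, and hence under (2). It also holds if $\gamma_\omega\le1$. Under (6), the MCAR statement in Theorem 1(ii) shows that the bound is optimal over $\mathcal Q_{\rm P}(\Omega_\star)$.

Unlike Theorem 2 of Sell et al., this result has no logarithmic loss and needs no knowledge of the exponents, no signal strength, and no condition on $n_\omega$ for $\omega\notin\bar\Omega_\star$. On the other hand, their result does not assume positivity or the second part of (6). The next proposition shows that these two requirements cannot in general be avoided when $c_{\rm E}=0$, even if all of the exponents are known.

**Proposition 3.** *Let $\boldsymbol\gamma=\mathbf 1_d$, $c_{\rm E}=0$ and $\kappa\le\kappa_0$, and let $C_{\rm L},C_{\rm M}$ be sufficiently large. Fix $\mathbf 0_d\prec\omega_0\prec\omega$ and $B\ge1$. There exists $c>0$ such that the following hold whenever $n_{\omega_0}=n$ is sufficiently large.*

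*(i) Suppose that $1\le n_\omega\le n^{1/a_{\omega_0}}$. If $\mathcal R_Q(\hat C)\le BR_{\omega_0}(n)$ for every MCAR $Q\in\mathcal Q(\{\omega_0\})$, then some MCAR $Q\in\mathcal Q(\{\omega\})$ satisfies*
$$\mathcal R_Q(\hat C)\ge c\Bigl(1\wedge\frac{\log n}{n_\omega}\Bigr)^{\frac{1+\alpha}{2+\alpha}}.$$

*(ii) Suppose that $n_\omega=n$. If $\mathcal R_Q(\hat C)\le BR_{\omega_0}(n)$ for every $Q\in\mathcal Q(\{\omega_0\})$, then some $Q\in\mathcal Q(\{\omega\})$ satisfies*
$$\mathcal R_Q(\hat C)\ge c(\log n)^{(1+\alpha)/a_\omega}R_\omega(n).$$

Part (i) matches the second term of (5). Part (ii) shows that, without positivity, adaptation costs at least a logarithmic factor. We do not determine the exact cost in that case.

## 4. Proofs

### 4.1. Constructions and proof of the lower bound in Theorem 1

In this subsection, implied constants depend only on $(d,\alpha,\boldsymbol\beta,\boldsymbol\gamma)$. We take two devices from Sell et al.: reflections in the coordinate hyperplanes isolate the anova components, and additional mass keeps the lower-dimensional marginals light tailed.

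Call a measure on $\mathbb R^k$ *$\xi$-thick at $x$* if, for every $r\in(0,1]$, it dominates $\xi$ times Lebesgue measure on a subset of $x+[-r,r]^k$ of volume at least $(r/8)^k$.

**Lemma 4.** *Let $k\le d$, $b\le\|\boldsymbol\beta\|_\infty$ and $\kappa\le\kappa_0$. If a distribution $\nu$ on $\mathbb R^k$ is $\xi$-thick at $x$, then $\rho_{\nu,b}(x)\gtrsim\xi$.*

*Proof.* The inequality of Brudnyi and Ganzburg (1973) states that, for a convex body $K\subseteq\mathbb R^k$, a subset $E\subseteq K$ of positive volume and a polynomial $p$,
$$\sup_K|p|\le\{4k\,\mathrm{vol}(K)/\mathrm{vol}(E)\}^{\deg p}\sup_E|p|.$$
Given $r\in(0,1)$, let $r':=r/(2\sqrt k)$ and $K:=x+[-r',r']^k\subseteq B_r(x)$. Take $p\in\Pi_b$ with $p(x)=1$. If $E:=K\cap\{|p|<\kappa\}$ had volume at least $(r'/8)^k/2$, we would obtain $1\le(8k\cdot16^k)^{\deg p}\kappa<1$. Hence $\nu(K\setminus E)\ge\xi(r'/8)^k/2$. ∎

Fix a smooth even function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/3,1/3]$. Let $A\ge2$ satisfy $A^{\beta_j}\ge2$ for all $j$. For an axis-parallel cube $K\subseteq\mathbb R^{d_\omega}$ with centre $y$ and side $h_K\le A$, define the *bump*

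$$
\Phi_K(z):=\epsilon_K\prod_j\phi\Bigl(\frac{z_j-y_j}{h_K}\Bigr),\qquad\epsilon_K:=\frac12\Bigl(\frac{h_K}A\Bigr)^{\beta_\omega}.
$$

It equals $\epsilon_K$ on the *core* $K^\circ$, the concentric cube of side $h_K/2$.

**Lemma 5.** *If $A$ is sufficiently large in terms of $d$ and $\boldsymbol\beta$, then every finite sum $\sum_Kc_K\Phi_K$, with $|c_K|\le1$ and cubes having disjoint interiors, satisfies the condition on $f_\omega$ in Definition 2 with $C_{\rm S}=1$.*

*Proof.* Put $b:=\beta_\omega$ and $\ell:=\lceil b\rceil-1$. The derivatives of $\Phi_K$ of order $j\le\ell+1$ are $O(A^{-b}h_K^{b-j})$. Those of orders $1,\dots,\ell$ are therefore $O(1/A)$. Those of order $\ell$ have increments between $z$ and $z'$ of order at most
$$A^{-b}h_K^{b-\ell}\min(1,\|z-z'\|/h_K)\le A^{-b}\|z-z'\|^{b-\ell}.$$
At most two bumps contribute to any increment of the sum, so Taylor's theorem gives the claim. ∎

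Fix such an $A$, and put $I_k:=[kA-1/2,kA+1/2]$ for $k\in\mathbb N$. A *block* is a product of these intervals. The *large bump* of a block is the bump of the concentric cube of side $A$. It equals $1/2$ on that block and vanishes on all other blocks.

All of our distributions follow one template. Take distributions $\nu,\nu'$ on $(0,\infty)^d$, a number $\theta\in(0,1]$, and, for $\omega\ne\mathbf 0_d$, sums of bumps $g_\omega$ as in Lemma 5, supported in the positive orthant. Any $g_\omega$ that we do not specify is zero. Then:

- With probability $\theta$, draw $Z\sim\nu$ and, independently, draw $O$ uniformly from $\mathcal O$. Otherwise, draw $Z\sim\nu'$ and set $O=\mathbf 0_d$.
- Obtain $X$ by multiplying the coordinates of $Z$ by independent uniform signs.
- With $\chi_\omega(x):=\prod_{j:\omega_j=1}\mathrm{sgn}(x_j)$, let $\mathbb P(Y=1\mid X,O)=1/2+\sum_\omega\chi_\omega(X)g_\omega(Z^\omega)$.

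Averaging over the signs outside $\omega'$ gives

$$
\mathbb P(Y=1\mid X^{\omega'},O)=\frac12+\sum_{\omega\preceq\omega'}\chi_\omega(X)g_\omega(Z^\omega).\tag{7}
$$

Thus Definition 1(a) holds and $f_\omega(X)=\chi_\omega(X)g_\omega(Z^\omega)$. This is again a sum of bumps, so Definition 2 holds. Given $O=o\ne\mathbf 0_d$, we have $Z\sim\nu$. By Lemma 4, therefore, if a marginal of $\nu$ is $\xi$-thick at a point, then the corresponding lower densities in Definition 3 are $\gtrsim\xi$ at all reflections of that point. The mechanism is MCAR if $\theta=1$ or $\nu'=\nu$.

Now fix $\omega\in\Omega_\star$. Write $m:=n_\omega\vee1$ and $s:=d_\omega$, and drop the subscript $\omega$ from $\beta,\gamma,\gamma^{\rm c}$ and $a$. Relabel the features so that $\omega$ selects the first $s$ coordinates and $\gamma_1=\gamma$. Let $J:=|\Omega_\star|$.

A *configuration* consists of a finite family $\mathcal K$ of cubes in $\mathbb R^s$ with disjoint interiors, a subfamily $\mathcal K_0$, and numbers $\theta\in(0,1]$ and $\xi_K\in(0,1]$ for $K\in\mathcal K$. Each cube must lie in a block $I_k\times I_1^{s-1}$ with $k=1$ or $k>J+2$. Let $\lambda$ be the measure with density $\xi_K$ on $K^\circ\times I_1^{d-s}$ for each $K\in\mathcal K$, and zero density elsewhere.

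**Lemma 6.** *Suppose that a configuration has the following properties.*

*(C1) $\sum_{K\in\mathcal K}\xi_Kh_K^s\lesssim1$.*

*(C2) For all $y>0$, we have $\theta\sum_{K:\xi_K\le y}\xi_Kh_K^s\lesssim y^\gamma$ and $\theta\sum_{K:h_K\le y}\xi_Kh_K^s\lesssim y^{\alpha\beta}$.*

*(C3) For each $K\in\mathcal K$, $z\in K^\circ\times I_1^{d-s}$ and $\omega'\ne\mathbf 0_d$, either $\omega\npreceq\omega'$ and $z^{\omega'}\in I_1^{d_{\omega'}}$, or $\omega'_1=1$ and the $\omega'$-marginal of $\lambda$ is $2^{-d}\xi_K$-thick at $z^{\omega'}$.*

*(C4) We have $m\xi_Kh_K^{s+2\beta}\le1$ for $K\in\mathcal K_0$, and $\theta\sum_{K\in\mathcal K_0}\xi_Kh_K^{s+\beta}\gtrsim R_\omega(m)$.*

*Then, under the conditions on the constants in Theorem 1(ii), the minimax risk is $\gtrsim R_\omega(m)$. If $\theta=1$, this holds over the MCAR subclass.*

*Proof.* Enumerate $\Omega_\star$ as $\omega^{(1)},\dots,\omega^{(J)}$. For $k\in[J]$, call $I_{k+2}^d$ the $k$th *anchor*. For $j\in[s]$, call the block with $I_2$ in coordinate $j$ and $I_1$ elsewhere the $j$th *pad*. By (C1), there is a constant $\delta\in(0,1/4]$ such that $\delta\lambda$ has mass at most $1/4$. Form $\nu$ from $\delta\lambda$ by spreading mass $1/4$ uniformly over the pads, and the remaining mass, which is at least $1/2$, uniformly over the anchors. Let $\nu'$ be uniform on the anchors.

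Let $g_{\omega^{(k)}}$ be the large bump of the projection of the $k$th anchor. To $g_\omega$, add the large bumps of the projected pads and the sum $\sum_{K\in\mathcal K}\sigma_K\Phi_K$. Here $\sigma_K\in\{-1,1\}$ is free for $K\in\mathcal K_0$ and equals $1$ otherwise. Denote the resulting distribution by $Q_\sigma$.

We first check that $Q_\sigma\in\mathcal Q(\Omega_\star)$. Exactly one component is nonzero at each point of the support. Thus $|\eta-1/2|$ equals $1/2$ on the anchors and pads, and equals $\epsilon_K$ on the event $\{Z^\omega\in K^\circ\}$, which has probability $\theta\delta\xi_K(h_K/2)^s$. The anchors give Definition 1(b) for $c_{\rm E}\le1/(8J)$. The second part of (C2) gives Definition 1(c) when $C_{\rm M}$ is large.

For Definition 3, fix $\omega'\ne\mathbf 0_d$. The lower density is at least a constant $c_1\in(0,1)$ on the projected anchors and pads. Under the first alternative in (C3), $z^{\omega'}$ lies in a projected pad. Under the second, $\gamma_{\omega'}\le\gamma$, and the lower density is at least $c_1\xi_K$ after decreasing $c_1$ if necessary. For $\xi\le c_1$, the first part of (C2) therefore bounds the probability in Definition 3 by a multiple of $\xi^{\gamma_{\omega'}}$. For $\xi>c_1$, that probability is at most $1\le(\xi/c_1)^{\gamma_{\omega'}}$.

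We now apply Assouad's argument. By (7), flipping $\sigma_K$ changes the law of the $i$th record only if $\omega\preceq o_i$. Since $\epsilon_K\le h_K^\beta/4\le1/4$, the Kullback–Leibler divergence between the Bernoulli$(1/2\pm\epsilon_K)$ laws is at most $16\epsilon_K^2$. By (C4), the divergence between the two laws of the data is at most $m\delta\xi_Kh_K^{s+2\beta}\le1/4$. Their total variation distance is then at most $1/2$, by Pinsker's inequality. The flip reverses the Bayes classifier on $\{Z^\omega\in K^\circ\}$. Averaging over $\sigma$ gives, for every $\hat C$,

$$
\max_\sigma\mathcal R_{Q_\sigma}(\hat C)\ge\frac14\sum_{K\in\mathcal K_0}2\epsilon_K\,\theta\delta\xi_K(h_K/2)^s\gtrsim R_\omega(m).\qquad∎
$$

It remains to construct configurations. Put $h_0:=m^{-1/(\beta a)}$. We will use the following fact. Divide an interval of length $r_0$ into intervals of length $h$, and let $E$ be the union of their middle halves. Then

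$$
\mathrm{vol}(E\cap[z-r,z+r])\ge r/4\qquad\text{for }z\in E,\ r\le r_0.\tag{8}
$$

Indeed, the left side is at least $\min(r,h/2)$, and it is also at least $\lfloor r/h\rfloor h/2$.

#### 4.1.1. The light tailed case

Suppose that $\gamma>1$, and identify $I_1^s$ with $[0,1]^s$ by translation. Let $h$ be the largest dyadic number not exceeding $h_0$, and set

$$
\xi_0:=h^{\alpha\beta/\gamma},\qquad\theta:=\min(1,\xi_0^{\gamma-1}h^{-s}).
$$

Let $r_0$ be the smallest dyadic number with $r_0^s\ge\max(h^s,\xi_0^{\gamma-1})$. Put $r_k:=2^kr_0$ and $\xi_k:=2^{ks/(\gamma-1)}\xi_0$. Whenever $r_k\le1$, we have

$$
\xi_k^{\gamma-1}\le\theta r_k^s\le2^s\xi_k^{\gamma-1},\qquad\xi_k^\gamma\le r_k^{\alpha\beta}.\tag{9}
$$

The first two inequalities follow from the definitions. For the last, note that $a\ge2+\alpha$ is equivalent to $\alpha\beta\le s\gamma/(\gamma-1)$. In that case $\theta=1$ and $\xi_k^\gamma\le r_k^{s\gamma/(\gamma-1)}\le r_k^{\alpha\beta}$. Otherwise $r_0=h$ and $\xi_k^\gamma=2^{ks\gamma/(\gamma-1)}h^{\alpha\beta}\le r_k^{\alpha\beta}$.

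Let $\mathcal K_0$ be the partition of $[0,r_0]^s$ into cubes of side $h$, each with $\xi_K=\xi_0$. Complete $\mathcal K$ with the cubes $K_k:=[r_k,2r_k]^s$, for $k\ge0$ with $2r_k\le1$, and give $K_k$ the density $\xi_k$.

All densities are at most one by (9), so (C1) holds. The cubes in $\mathcal K_0$ together contribute at most $2^s\xi_0^\gamma=2^sh^{\alpha\beta}$ to the left sides in (C2), and $K_k$ contributes at most $2^s\xi_k^\gamma$. These bounds grow geometrically in $k$, so (C2) follows from (9). For (C4), we have $m\xi_0h^{s+2\beta}=mh^{\beta a}\le1$ and
$$\theta\xi_0r_0^sh^\beta\ge h^{\beta(1+\alpha)}\gtrsim R_\omega(m).$$

In (C3), the first alternative applies if $\omega\npreceq\omega'$. If $\omega\preceq\omega'$, it suffices to check thickness in the first $s$ coordinates, since the others are uniform on $I_1$. Let $z$ lie in the core of $K_k$, or in the core of a cube of $\mathcal K_0$, in which case put $k=0$. For $r\le2r_k$, the required volume is supplied by $K_k^\circ$ in the former case, and by (8) applied at radius $r\wedge r_0$ in the latter. For $2r_k<r\le1$, choose $l\ge k$ with $2r_l\le r<4r_l$. Then $z+[-r,r]^s$ contains $K_l^\circ$, which has volume at least $(r/8)^s$ and density $\xi_l\ge\xi_k$.

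#### 4.1.2. The heavy tailed case

Suppose that $\gamma\le1$. Here we use all scales simultaneously. Let $\mathcal H$ be the set of dyadic numbers in $[h_0,1]$, and for $h\in\mathcal H$ put $\xi_h:=(mh^{s+2\beta})^{-1}$. Then $\xi_h\le1$ and $\xi_h^\gamma\le h^{\alpha\beta}$. If $\gamma=0$, then $\mathcal H=\{1\}$.

For each $h\in\mathcal H$, take $\lceil\xi_h^{\gamma-1}\rceil$ previously unused blocks $I_k\times I_1^{s-1}$ with $k>J+2$. Partition them into cubes of side $h$, each with $\xi_K=\xi_h$. Let $\mathcal K_0=\mathcal K$ consist of all of these cubes, and let $\theta=1$.

The sum of $\xi_Kh_K^s$ over the cubes of side $h$ lies in $[\xi_h^\gamma,2\xi_h^\gamma]$. For $\gamma>0$, the numbers $\xi_h^\gamma$ decrease geometrically as $h$ increases. This gives the first part of (C2), and shows that the total over all cubes is $\lesssim(\min\mathcal H)^{\alpha\beta}$. The latter bound gives (C1) and the second part of (C2). For $\gamma=0$ these properties are immediate.

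In (C3), the first alternative holds if $\omega'_1=0$. If $\omega_1'=1$, the second follows from (8), because $\lambda$ is a product measure on each block. Finally, $m\xi_hh^{s+2\beta}=1$ and

$$
\sum_{K\in\mathcal K}\xi_Kh_K^{s+\beta}\ge m^{-\gamma}\sum_{h\in\mathcal H}h^{\beta(1-\gamma/\gamma^{\rm c})}.
$$

If $\gamma>\gamma^{\rm c}$, the smallest $h$ contributes $\gtrsim h_0^{\beta(1+\alpha)}=R_\omega(m)$. If $\gamma<\gamma^{\rm c}$, then $h=1$ contributes $m^{-\gamma}$. If $\gamma=\gamma^{\rm c}$, the right side equals $m^{-\gamma}|\mathcal H|\gtrsim m^{-\gamma}\log_+m$. Hence (C4) holds.

Applying Lemma 6 to each $\omega\in\Omega_\star$ proves Theorem 1(ii). ∎

### 4.2. Proof of the upper bound in Theorem 1

For $t>0$, define the loss $\Lambda_t(g;\nu):=\int(|g|-t)_+\,d\nu$, and write $\Lambda_t(g):=\Lambda_t(g;\mu)$. It is convex in $g$, nonincreasing in $t$, and satisfies

$$
\Lambda_{t+t'}(g+g';\nu)\le\Lambda_t(g;\nu)+\Lambda_{t'}(g';\nu).\tag{10}
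$$

The plug-in classifier $\hat C=\mathbb 1_{\{\hat\eta\ge1/2\}}$ differs from the Bayes classifier only where $|\eta-1/2|\le|\hat\eta-\eta|$. If also $|\eta-1/2|\ge2t$, then $|\eta-1/2|\le2(|\hat\eta-\eta|-t)_+$. Hence, by Definition 1(c),

$$
\mathcal R_Q(\hat C)\le2C_{\rm M}(2t)^{1+\alpha}+4\,\mathbb E\Lambda_t(\hat\eta-\eta).\tag{11}
$$

We first show that good admissible weights exist. The argument is the leave-one-out method for random convex programs (Gärtner and Welzl, 2001; Calafiore and Campi, 2005). Hayakawa, Lyons and Oberhauser (2023) give closely related bounds for random convex hulls.

**Lemma 7.** *Let $N:=\dim\Pi_b$ and $\delta>0$. Suppose that $\nu(B_r(x)\cap\{|p|\ge\kappa\})\ge\delta$ for all $p\in\Pi_b$ with $p(x)=1$. Let $X_1,\dots,X_q$ be independent draws from $\nu$, where $q:=\lceil2N/\delta\rceil$. With probability at least $1/2$, there are weights supported on $\{i:X_i\in B_r(x)\}$ such that $\|w\|_1\le2/\kappa$ and $\sum_iw_ip(X_i)=p(x)$ for all $p\in\Pi_b$.*

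*Proof.* Add a further draw $X_{q+1}$, and fix a Euclidean norm on $\Pi_b$. For $S\subseteq[q+1]$, let $F_S$ be the closed convex set of $p\in\Pi_b$ such that $p(x)=1$ and $|p(X_i)|\le\kappa/2$ for all $i\in S$ with $X_i\in B_r(x)$. Let $v(S)$ be the least norm of an element of $F_S$, with $v(S):=\infty$ if $F_S$ is empty. Call $i$ *essential* if $v([q+1]\setminus\{i\})<v([q+1])$.

At most $N$ indices are essential. To see this, suppose that there is at least one, and let $v_0$ be the largest value of $v([q+1]\setminus\{i\})$ over essential $i$. The convex sets $F_{\{j\}}\cap\{\|p\|\le v_0\}$, $j\in[q+1]$, lie in an affine space of dimension $N-1$ and have empty intersection. By Helly's theorem, some subfamily of at most $N$ of them has empty intersection. Every essential index must belong to this subfamily.

By exchangeability, $q+1$ is essential with probability at most $N/(q+1)\le\delta/2$. Now condition on $X_1,\dots,X_q$. If $F_{[q]}\neq\emptyset$, then its unique element of least norm is excluded by $X_{q+1}$ with probability at least $\delta$, and in that case $q+1$ is essential. Thus $\mathbb P(F_{[q]}\ne\emptyset)\le1/2$.

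If $F_{[q]}=\emptyset$, then $|p(x)|\le(2/\kappa)\max\{|p(X_i)|:i\le q,\ X_i\in B_r(x)\}$ for every $p\in\Pi_b$. The Hahn–Banach theorem now provides the weights. ∎

**Lemma 8.** *Let $(X_i,Y_i)_{i\in[m]}$ be independent pairs with feature distribution $\nu$ on $\mathbb R^s$ and regression function $g$. Fix $x$ with $\rho:=\rho_{\nu,\beta}(x)>0$. Suppose that some $p\in\Pi_\beta$ satisfies $p(x)=g(x)$ and $|g(z)-p(z)|\le H\|z-x\|^\beta$ for $\nu$-almost all $z\in B_1(x)$. If $\beta\le b\le\min(\lceil\beta\rceil,\beta+1/\log_+m)$, then for all $u\in(0,1]$,*

$$
\mathbb P\bigl(|\hat g_b(x)-g(x)|>u\bigr)\le C\exp\bigl\{-cu^2(m\rho)^{2\beta/(2\beta+s)}\bigr\},
$$

*where $c,C>0$ depend only on $s,\beta,H$ and $\kappa$.*

*Proof.* Note that $\Pi_b=\Pi_\beta$. Put $v:=(m\rho)^{-\beta/(2\beta+s)}$. By increasing $C$, we may assume that $v/u$ is smaller than any prescribed positive constant. Let $r:=v^{1/\beta}<1$ and $\delta:=\rho r^s\le1$, so that $m\delta=v^{-2}$.

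The sample contains $k:=\lfloor m/q\rfloor\gtrsim v^{-2}$ disjoint groups of the size $q$ in Lemma 7. By Hoeffding's inequality, with probability at least $1-e^{-k/8}$, at least $k/4$ of these groups provide weights as in that lemma. The average $w$ of these weight vectors is admissible, and
$$V_b(w)^2\le\frac{16}{\kappa^2k}+\frac{4r^{2b}}{\kappa^2}\lesssim v^2.$$
On this event, which depends only on the features, we therefore have $V_b(\hat w)\lesssim v$.

For $y\in[0,1]$ we have $y^\beta\le e^{1/\beta}y^b+1/m$, as one sees by considering $y\ge m^{-1/\beta}$ and $y<m^{-1/\beta}$ separately. Since $\hat w$ reproduces $p$ and $\|\hat w\|_1/m\le\|\hat w\|_2$, on the same event

$$
\Bigl|\sum_i\hat w_ig(X_i)-g(x)\Bigr|\le H\sum_i|\hat w_i|\,\|X_i-x\|^\beta\le H(e^{1/\beta}+1)V_b(\hat w)\le\frac u2 .
$$

Given the features, Hoeffding's inequality bounds the probability that $|\sum_i\hat w_i\{Y_i-g(X_i)\}|>u/2$ by $2\exp\{-u^2/(2\|\hat w\|_2^2)\}$. Both exceptional probabilities are at most $2\exp(-cu^2/v^2)$, and clipping does not increase the error. ∎

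If $m_\omega$ is below a fixed constant for some $\omega\in\Omega_\star$, then $R\gtrsim1$, and both Theorem 1(i) and Theorem 2 are trivial. From now on we may therefore assume that $m_\omega\ge2^{\|\boldsymbol\beta\|_\infty}$ for all $\omega\in\bar\Omega_\star$.

**Proposition 9.** *Let $Q\in\mathcal Q(\Omega_\star)$ and $t\ge R^{1/(1+\alpha)}$. Then $\mathbb E\Lambda_t(\hat\eta_{\mathbf 0_d}-\eta_{\mathbf 0_d})\lesssim R$. Moreover, if $\omega\in\bar\Omega_\star\setminus\{\mathbf 0_d\}$ and $\beta_\omega\le b\le\min(\lceil\beta_\omega\rceil,\beta_\omega+1/\log_+m_\omega)$, then $\mathbb E\Lambda_t(\hat g_{\omega,b}-\eta_\omega)\lesssim R$.*

*Proof.* We have $\beta_{\omega'}\ge\beta_\omega$ for nonzero $\omega'\preceq\omega$. Sum the expansions in Definition 2 over these $\omega'$, and move the monomials of degree at least $\beta_\omega$ into the remainder. This shows that $\eta_\omega$ satisfies the smoothness hypothesis of Lemma 8 with $\beta=\beta_\omega$ and $H\lesssim1$.

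Fix $u\in(0,1]$ and let $\xi:=m_\omega^{-1}u^{-1/\gamma^{\rm c}_\omega}$. The bound in Lemma 8 equals $C\exp\{-c(\rho/\xi)^{2\gamma_\omega^{\rm c}}\}$. Split the feature space into the sets $\{\rho<\xi\}$ and $\{2^j\xi\le\rho<2^{j+1}\xi\}$, $j\ge0$. Definition 3 gives

$$
\mathbb E\mu(|\hat g_{\omega,b}-\eta_\omega|>u)\lesssim\xi^{\gamma_\omega}\Bigl\{1+\sum_{j\ge0}2^{(j+1)\gamma_\omega}\exp(-c\,4^{j\gamma_\omega^{\rm c}})\Bigr\}\lesssim\xi^{\gamma_\omega}.
$$

The left side is at most one, so it is $\lesssim(\xi\wedge1)^{\gamma_\omega}$.

Choose $\omega^*\in\Omega_\star$ with $\omega\preceq\omega^*$. Write $m:=n_{\omega^*}$, and write $\gamma,\gamma^{\rm c},a$ for the exponents of $\omega^*$. Since $m_\omega\gtrsim m$, $\gamma_\omega\ge\gamma$ and $\gamma^{\rm c}_\omega\ge\gamma^{\rm c}$, we obtain

$$
\mathbb E\mu(|\hat g_{\omega,b}-\eta_\omega|>u)\lesssim m^{-\gamma}u^{-\gamma/\gamma^{\rm c}}.\tag{12}
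$$

The same bound holds for $\hat\eta_{\mathbf 0_d}-\eta_{\mathbf 0_d}$, for any choice of $\omega^*\in\Omega_\star$. This follows from Hoeffding's inequality, because $\exp(-2m_{\mathbf 0_d}u^2)\lesssim(mu^2)^{-\gamma}$ and $1/\gamma^{\rm c}\ge2$.

The expected loss is the integral of the left side of (12) over $u\in[t,1]$, and it vanishes if $t\geq1$. For $t<1$ there are three cases.

- If $\gamma<\gamma^{\rm c}$, the integral is $\lesssim m^{-\gamma}$.
- If $\gamma=\gamma^{\rm c}$, it is $\lesssim m^{-\gamma}\log(1/t)\lesssim m^{-\gamma}\log_+m$, since $t\ge m^{-\gamma}$.
- If $\gamma>\gamma^{\rm c}$, it is $\lesssim m^{-\gamma}t^{1-\gamma/\gamma^{\rm c}}\le m^{-(1+\alpha)/a}$, since $t\ge m^{-1/a}$ and $\gamma a=\gamma/\gamma^{\rm c}+\alpha$.

In each case the bound is $R_{\omega^*}(m)\le R$. ∎

*Proof of Theorem 1(i).* Modify Algorithm 1 by setting $\hat\eta_\omega:=\hat g_{\omega,\beta_\omega}$ for nonzero $\omega\in\bar\Omega_\star$, and $\hat\eta_\omega:=g^{(0)}_\omega$ for $\omega\notin\bar\Omega_\star$. Let $t:=R^{1/(1+\alpha)}$. We show by induction on $d_\omega$ that there are constants $C_\omega\ge1$ with

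$$
\mathbb E\Lambda_{C_\omega t}(\hat\eta_\omega-\eta_\omega)\lesssim t^{1+\alpha}.\tag{13}
$$

For $\omega\in\bar\Omega_\star$, this is Proposition 9. Otherwise $f_\omega\equiv0$. With $C'_\omega:=\sum_{\omega'\prec\omega}C_{\omega'}$, it then follows from (3) and (10) that

$$
\mathbb E\Lambda_{C'_\omega t}(g_\omega^{(0)}-\eta_\omega)\le\sum_{\omega'\prec\omega}\mathbb E\Lambda_{C_{\omega'}t}(\hat\eta_{\omega'}-\eta_{\omega'})\lesssim t^{1+\alpha}.\tag{14}
$$

This proves (13). Taking $\omega=\mathbf 1_d$ and applying (11) completes the proof. ∎

### 4.3. Proof of Theorem 2

The next two lemmas are oracle inequalities that hold for every $t>0$, although the procedures do not depend on $t$. In both, the sample consists of $m$ independent pairs with an arbitrary feature distribution $\nu$ and regression function $g$, and the input functions are deterministic.

**Lemma 10.** *For every $t>0$, the output $\bar G$ of the aggregation step satisfies*

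$$
\mathbb E\Lambda_{8t}(\bar G-g;\nu)\le2\min_{j\in[M]}\Lambda_t(g_j-g;\nu)+\frac{\log_+(ML)}{mt}.
$$

*Proof.* The wealths are positive, and by (4) their sum is unchanged by each update. Hence $W^m_{j,\tau}\le ML$. Fix $(j,\tau)$ and write $\Psi_i:=\psi_\tau(g_j-G_i)$, so that $|\Psi_i|\le\tau\le1/2$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $G_i$ depends only on the first $i-1$ pairs. Therefore

$$
\log(ML)\ge\mathbb E\log W^m_{j,\tau}\ge\sum_{i=1}^m\mathbb E\int\{\Psi_i(g-G_i)-\Psi_i^2\}\,d\nu .
$$

The function $\Psi_i$ has the sign of $g_j-G_i$. It vanishes where $|g_j-G_i|\le2\tau$ and has modulus $\tau$ where $|g_j-G_i|\ge3\tau$. Thus

$$
\begin{aligned}
\Psi_i(g-G_i)-\Psi_i^2&\ge|\Psi_i|(|g_j-G_i|-2\tau)-|\Psi_i|(|g_j-g|-\tau)\\
&\ge\tau(|g_j-G_i|-3\tau)_+-\tau(|g_j-g|-\tau)_+ .
\end{aligned}
$$

Combining these displays and using convexity gives
$$\mathbb E\Lambda_{3\tau}(\bar G-g_j;\nu)\le\Lambda_\tau(g_j-g;\nu)+\frac{\log(ML)}{m\tau}.$$
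By (10), it follows that $\mathbb E\Lambda_{4\tau}(\bar G-g;\nu)\le2\Lambda_\tau(g_j-g;\nu)+\log(ML)/(m\tau)$.

For $t\in[1/m,1/2]$, choose $\tau\in[t,2t)$ in the grid to obtain the result. For $t<1/m$ the claimed bound exceeds one, and for $t>1/2$ the loss is zero. ∎

**Lemma 11.** *Let $G$ be the output of the thresholding step, and put $\Delta_0:=1/n$ and $\Delta_1:=1+\log n$. For $k\in\{0,1\}$ and every $t>0$,*

$$
\mathbb E\Lambda_{17t}(G-g;\nu)\le17\Lambda_t(g^{(k)}-g;\nu)+\frac{64\Delta_k}{mt}.
$$

*Proof.* The sets $S_{\tau,\sigma}$ partition $\{g^{(0)}\ne g^{(1)}\}$, and $|G-g^{(k)}|\le2\tau$ on $S_{\tau,\sigma}$. Let $\pi_{\tau,\sigma}$ be the probability that $g^{(k)}$ is not selected on this set. Then

$$
\mathbb E\Lambda_{16t}(G-g^{(k)};\nu)\le\sum_{\sigma}\sum_{\tau\ge8t}2\tau\,\nu(S_{\tau,\sigma})\,\pi_{\tau,\sigma}.\tag{15}
$$

Fix $S=S_{\tau,\sigma}$ with $\tau\ge8t$. Suppose first that $\int_S|g^{(k)}-g|\,d\nu>\tau\nu(S)/4$. Then $\int_S(|g^{(k)}-g|-t)_+\,d\nu\ge\tau\nu(S)/8$. Since the sets are disjoint, those of this kind together contribute at most $16\Lambda_t(g^{(k)}-g;\nu)$ to (15).

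Suppose instead that $\int_S|g^{(k)}-g|\,d\nu\le\tau\nu(S)/4$. The statistic $(-1)^kT_{\tau,\sigma}$ is a sum of $m$ independent copies of a variable $U$ satisfying

$$
|U|\le1,\qquad\mathbb EU^2\le\frac{\tau^2\nu(S)}{64},\qquad\mathbb EU\le\frac\tau8\Bigl\{\int_S|g^{(k)}-g|\,d\nu-\frac{\tau\nu(S)}2\Bigr\}\le-\frac{\tau^2\nu(S)}{32}.
$$

Put $y:=m\tau^2\nu(S)/64$. Since $e^U\le1+U+U^2$, we have $\mathbb E\exp\{(-1)^kT_{\tau,\sigma}\}\le e^{-y}$. Markov's inequality gives $\pi_{\tau,\sigma}\le e^{-y}/n$ if $k=0$, and $\pi_{\tau,\sigma}\le\min(1,ne^{-y})$ if $k=1$. In both cases $y\pi_{\tau,\sigma}\le\Delta_k$. The corresponding term of (15) is therefore at most $128\Delta_k/(m\tau)$.

Summing these terms over both signs and all dyadic $\tau\ge8t$ gives at most $64\Delta_k/(mt)$. An application of (10) completes the proof. ∎

*Proof of Theorem 2.* Let

$$
t:=\max\bigl\{R^{1/(1+\alpha)},(\log_+n/n_\star)^{1/(2+\alpha)}\bigr\},
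$$

so that both $R$ and $\log_+n/(n_\star t)$ are at most $t^{1+\alpha}$. We prove (13) for the estimates in Algorithm 1, by induction on $d_\omega$. Proposition 9 covers $\omega=\mathbf 0_d$.

The subsamples are disjoint, so Lemmas 10 and 11 apply conditionally on their input functions, with $\nu=\mu_{\omega|o(\omega)}$ and $g=\eta_\omega$. By Definition 4, the losses $\Lambda_t(\cdot\,;\nu)$ and $\Lambda_t(\cdot)$ agree up to a factor $C_{\rm P}$ on functions of $x^\omega$.

Suppose that $\omega\in\bar\Omega_\star\setminus\{\mathbf 0_d\}$. Then $m_\omega\gtrsim n_\star$ and $L\ge\max(\beta_\omega,\log_+m_\omega)$. The value $b:=\lceil L\beta_\omega\rceil/L$ therefore belongs to the grid and satisfies the condition of Proposition 9. That proposition and Lemma 10 give

$$
\mathbb E\Lambda_{8t}(g^{(1)}_\omega-\eta_\omega)\lesssim R+\frac{\log_+(L^3)}{m_\omega t}\lesssim t^{1+\alpha}.
$$

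Lemma 11 with $k=1$ then yields (13) with $C_\omega=136$.

Now suppose that $\omega\notin\bar\Omega_\star$. Then (14) holds by the induction hypothesis. If $m_\omega=0$, this is (13). Otherwise apply Lemma 11 with $k=0$, whose remainder is at most $64/(nt)\le64t^{1+\alpha}$. This yields (13) with $C_\omega=17C'_\omega$.

The bound (5) now follows from (11). Under (6), the second term in (5) is at most $\max_{\omega\in\Omega_\star}n_\omega^{-(1+\alpha)/a_\omega}$. This is at most $R$, because $\gamma_\omega\le(1+\alpha)/a_\omega$ whenever $\gamma_\omega\le\gamma_\omega^{\rm c}$. ∎

### 4.4. Proof of Proposition 3

We use an asymmetric two-point argument in the manner of Lepski (1990), within the template of Section 4.1. Relabel so that $\omega$ selects the first $s$ coordinates. Let $a:=2+\alpha$ in case (i) and $a:=a_\omega=2+\alpha+s/\beta_\omega$ in case (ii). Put
$$\epsilon:=c_1\{1\wedge(\log n)/n_\omega\}^{1/a},$$
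where $c_1\in(0,1/12]$ is a small constant to be chosen. Define sets $E\subseteq F\subseteq I_1^d$ and a function $g$ as follows.

- In case (i), let $E=F=I_1^d$, and let $g$ be $4\epsilon$ times the large bump of $I_1^s$.
- In case (ii), let $K$ be the cube concentric with $I_1^s$ of side $h:=A(4\epsilon)^{1/\beta_\omega}$, which is at most $1/2$ when $c_1$ is small. Let $E:=K^\circ\times I_1^{d-s}$, $F:=E\cup\{(I_1^s\setminus K)\times I_1^{d-s}\}$ and $g:=\Phi_K$.

In both cases, $g=2\epsilon$ on $E$ and $g=0$ on $F\setminus E$. Let $\nu$ spread mass $\epsilon^\alpha/2$ uniformly over $F$ and the remaining mass uniformly over $I_2^d$. Define $\nu'$ in the same way with $E$ in place of $F$, and take $\theta=1/2$. In case (i) the mechanism is MCAR.

Let $g_{\omega_0}$ be the large bump of $I_2^{d_{\omega_0}}$ plus $2\epsilon$ times the large bump of $I_1^{d_{\omega_0}}$. Under $Q_0$, this is the only nonzero component. Under $Q_1$, we also set $g_\omega:=g$.

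For both distributions, $|\eta-1/2|\in\{\epsilon,3\epsilon\}$ on the event $\{Z\in F\}$, which has probability $\epsilon^\alpha/2$, and $|\eta-1/2|=1/2$ otherwise. Thus the margin condition holds.

Every marginal of the uniform distribution on $F$ is $1/2$-thick on the projection of $F$. This is clear in case (i). In case (ii), a marginal that omits one of the first $s$ coordinates has density at least $1-h$ on a whole block. For the other marginals, consider the first $s$ coordinates. A point outside $K$ lies in a box within $I_1^s\setminus K$ whose sides are at least $1/4$. For a point in $K^\circ$, the core supplies the required volume when $r\le4h$, while for $r>4h$ the available volume is at least $r^s-h^s\ge(r/8)^s$.

The lower densities are therefore $\gtrsim\epsilon^\alpha$ on $\{Z\in F\}$ and $\gtrsim1$ on the rest of the support. This gives Definition 3 with $\boldsymbol\gamma=\mathbf 1_d$. Hence $Q_0\in\mathcal Q(\{\omega_0\})$ and $Q_1\in\mathcal Q(\{\omega\})$.

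The two Bayes classifiers disagree on $\mathcal X:=\{Z\in E,\ \chi_{\omega_0}(X)\ne\chi_\omega(X)\}$, and $\mu(\mathcal X)\ge\epsilon^\alpha/8$. Draw an independent test point from $\mu(\cdot\mid\mathcal X)$. For $k\in\{0,1\}$, let $\pi_k$ be the probability that $\hat C$, trained under $Q_k$, agrees at this point with the Bayes classifier of $Q_1$. Then

$$
\mathcal R_{Q_0}(\hat C)\ge\frac{\epsilon^{1+\alpha}\pi_0}4,\qquad\mathcal R_{Q_1}(\hat C)\ge\frac{\epsilon^{1+\alpha}(1-\pi_1)}4.\tag{16}
$$

By the hypothesis on $\hat C$, we have $\pi_0\le4B(n^{-1/a_{\omega_0}}/\epsilon)^{1+\alpha}$. In case (i), $\epsilon\ge c_1n^{-1/(2a_{\omega_0})}$. In case (ii), $\epsilon\ge c_1n^{-1/a_\omega}$ and $a_\omega>a_{\omega_0}$. Hence there is a $\delta>0$, not depending on $c_1$, such that $\pi_0\le n^{-\delta}$ for all large $n$.

By (7), only the $n_\omega$ available cases for $\omega$ distinguish $Q_1$ from $Q_0$. The Kullback–Leibler divergence between the laws of the data is thus at most
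$$C'n_\omega\nu(E)\epsilon^2\le C''n_\omega\epsilon^a\le C''c_1^a\log n,$$
where $C'$ and $C''$ do not depend on $c_1$. The data processing inequality gives
$$\pi_1\delta\log n\le C''c_1^a\log n+\log2.$$
Choosing $c_1$ small and then $n$ large, we obtain $\pi_1\le1/2$. By (16), $\mathcal R_{Q_1}(\hat C)\ge\epsilon^{1+\alpha}/8$, which proves both parts. ∎
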